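# The Price of Estimating the Label Frequency Jointly: Sharp Weak-Signal Thresholds in Logistic Regression for Positive and Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint method of Teisseyre, Mielniczuk and Łazęcka fits a logistic model to positive and unlabelled data by maximising the likelihood over both the coefficients and the label frequency. We show that, to find the direction of a weak signal, it can need more data than the naive method by an unbounded factor, and we determine this factor. We consider a correctly specified model with an intercept, a fixed number $p$ of features, and global maximisation. If $\lambda_n$ is the noncentrality of the signal, the naive direction is consistent as soon as $\lambda_n\to\infty$. For normal features the joint method has a sharp threshold at $\lambda_n=p\log\log n$. We find its success probability in the critical window and show that, when it fails, its standardised slope is asymptotically uniform in a ball of radius $\sqrt{(\log n)/2}$. For one relevant normal feature and $p-1$ irrelevant harmonics the threshold is $(p-1)\log n$, and below it the estimate becomes orthogonal to the truth. The order $\log n$ is the worst possible among non-degenerate sub-Gaussian designs.

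**Keywords:** Positive unlabelled learning · Logistic regression · Weak identification · Lower bounds

## 1 Introduction

In positive and unlabelled (PU) learning the class $Y\in\{0,1\}$ is hidden. One sees features $X$ and an indicator $S$, which equals 1 for a fraction $c$ of the positive examples and 0 for all other examples [2,3]. Teisseyre, Mielniczuk and Łazęcka [1] compared several ways of fitting logistic regression to such data. The naive method uses $S$ in place of $Y$. It is biased, but under a linear regression condition it finds the direction of the coefficient vector. The joint method, which they introduced and recommended, maximises the correct likelihood with $c$ as a free parameter. In their simulation it also estimated the direction somewhat better than the naive method.

Later work studied identifiability, consistency and optimisation for this method and its extensions [4–6], and bounded the excess risk over a ball of parameters [7]. Song et al. [8] compared the likelihood with a convex surrogate for known noise rates and found the likelihood more efficient. The statistical guarantees in these works concern a fixed true parameter or a bounded parameter set. Estimates of class prevalence are known to be fragile [9], but one might expect the direction, and hence the ranking of examples, to be unaffected.

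We show that the advantage of the joint method cannot be made uniform in the signal strength. First, for normal features, we find the exact signal level below which it returns a random direction although the naive method succeeds. Second, we give a design satisfying the linear regression condition for which the loss is logarithmic and the joint estimate is asymptotically orthogonal to the truth. Third, we show that under the assumptions of Sect. 2 the loss is never of larger order. It disappears if the label frequency is frozen, even at a wrong value.

The closest results concern tests in other models. Hartigan [10] discovered that the likelihood ratio for a univariate normal mixture diverges. Bickel and Chernoff [11] and Liu and Shao [12] established its iterated-logarithm behaviour, and Hall and Stewart [13] analysed the resulting loss of power. The stationary Gaussian approximation and the cut-off $\sqrt{(\log n)/2}$ used below come from that literature. Fukumizu [14] used steep sigmoids to obtain likelihood ratios of order at least $\log n$ for networks with redundant units. The PU family contains linear, exponential and step-like perturbations of a constant, and sharp constants require control of all three. To our knowledge, the thresholds and the limit law below are new.

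Section 2 states the assumptions, and Sect. 3 describes the methods and gives general bounds. Section 4 treats normal features and Sect. 5 gives the logarithmic example. Section 6 concludes, and Sect. 7 contains the proofs.

## 2 Assumptions and Weak Signals for PU Data

We observe independent copies $(X_i,S_i)$, $i\le n$, of $(X,S)$. The class follows a logistic model and positives are labelled completely at random, so that

$$P(S=1\mid X=x)=f^*(x)=c\,\sigma(\alpha+r\,v^Tx),\qquad \sigma(t)=1/(1+e^{-t}).$$

The dimension $p\ge2$, the numbers $c\in(0,1)$ and $\alpha$, the unit vector $v$ and the law of $X$ are fixed. The signal is weak: $r=r_n\ge0$ and $r_n\sqrt{\log n}\to0$. Put

$$\mu=c\sigma(\alpha),\qquad \nu=\mu(1-\mu),\qquad \lambda=\lambda_n=\frac{nr^2\,(c\sigma'(\alpha))^2}{\nu}.$$

Thus $\mu$ is the limiting fraction of labelled examples, and $\sqrt\lambda$ is, to first order, the expected $z$-score of the feature $v^TX$.

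Let $X'$ be an independent copy of $X$. We assume throughout:

- **(A)** $X$ is sub-Gaussian, $EX=0$, $\operatorname{Cov}X=I$, and every affine hyperplane has probability zero.
- **(B)** $P\{u^T(X-X')>0>v^T(X-X')\}>0$ for every unit vector $u\ne v$.

The methods are affine equivariant, so standardising $X$ loses no generality. Condition (B) says that no other direction ranks the examples as $v$ does. Both conditions hold for $N(0,I)$.

## 3 Logistic Regression with Free and Frozen Label Frequency

A *fit* is a function $f(x)=\gamma\sigma(a+b^Tx)$ together with its parameters $\gamma\in(0,1]$, $a\in\mathbb R$ and $b\in\mathbb R^p$. Its log-likelihood is

$$L(f)=\sum_{i=1}^n\big[S_i\log f(X_i)+(1-S_i)\log(1-f(X_i))\big].$$

The supremum of $L$ need not be attained. By a *maximiser* we therefore mean any measurable choice within $\delta_n$ of the supremum, where $\delta_n\to0$ is deterministic.

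The *joint estimator* $\hat f$, with parameters $(\hat c,\hat a,\hat b)$, maximises $L$ over all fits. The naive estimator maximises $L$ with $\gamma$ frozen at 1. We call a slope estimate *direction consistent* if its angle with $v$ tends to zero in probability.

**Proposition 1.** *Fix any $\gamma\in(\mu,1]$. If $\lambda_n\to\infty$, the maximiser of $L$ with this $\gamma$ frozen is direction consistent. In particular, so is the naive estimator. If $\lambda_n$ is bounded, no estimator is direction consistent under both $v$ and $-v$.*

**Proposition 2.** *If $\lambda_n/\log n\to\infty$, the joint estimator is direction consistent.*

The next two sections show what happens between these conditions.

## 4 Joint Method as an Overfitted Mixture

When $\gamma$ is free, a nearly constant function can be fitted in two ways. One may take $b$ small. One may also take $\gamma\approx\mu$ and $a$ large, in which case

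$$\gamma\sigma(a+b^Tx)\approx\gamma-\gamma e^{-a}e^{-b^Tx}.$$

Now the intercept controls the size of the perturbation, and $b$ is free to search for noise. For normal features these perturbations have the form of the scores of a normal mixture. The following theorem describes the competition between the two kinds of fit. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Theorem 1.** *Let $X\sim N(0,I_p)$ and suppose that*

$$\sqrt{\lambda_n}-\sqrt{p\log\log n}\ \to\ \tau\in[-\infty,\infty].$$

*There are events $E_n$ with $P(E_n)\to\Phi(\tau)$ such that:*

1. *$P\{E_n,\ \angle(\hat b,v)>\eta\}\to0$ for every $\eta>0$.*
2. *If $\tau<\infty$, then conditionally on $E_n^c$ the vector $\hat b/\sqrt{(\log n)/2}$ converges in law to the uniform distribution on the unit ball of $\mathbb R^p$. Under the same conditioning, $\hat c\to\mu$ and $\sigma(\hat a+\hat b^TX)\to1$ in probability, where $X$ is a new observation.*

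In particular, suppose that $\lambda_n\to\infty$ and $\limsup\lambda_n/\log\log n<p$. Then the naive direction converges to $v$, while the joint direction is asymptotically uniform on the sphere.

No method could estimate $c$ at this signal level. Two models with the same $\mu$ and the same $c\sigma'(\alpha)rv$ differ by $O(r^2)$, and $nr^4\to0$. The theorem shows that trying to estimate $c$ also destroys the direction, which is estimable.

## 5 An Example with Periodic Features

Let $Z\sim N(0,1)$, and let $\Theta$ be independent of $Z$ and uniform on $[0,2\pi)$. For $k\ge1$ and $p=2k+1$ put

$$X=\big(Z,\sqrt2\cos\Theta,\sqrt2\sin\Theta,\dots,\sqrt2\cos k\Theta,\sqrt2\sin k\Theta\big),\qquad v=(1,0,\dots,0).\tag{1}$$

This is one relevant feature together with irrelevant seasonal terms. The linear regression condition of [1] holds, because $E(X\mid v^TX)=(v^TX)v$.

Condition (A) is immediate, and so is (B) for $u=-v$. For any other $u\neq v$, the periodic part of $u^T(X-X')$ exceeds some $\eta>0$ with positive probability. Independently, $-\eta<Z-Z'<0$ with positive probability. This gives (B).

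**Theorem 2.** *For design (1):*

1. *If $\limsup\lambda_n/\log n<p-1$, then $\angle(\hat b,v)\to\pi/2$ in probability.*
2. *If $\liminf\lambda_n/\log n>p-1$, then $\angle(\hat b,v)\to0$ in probability.*

Hence the factor $\log n$ in Proposition 2 cannot be replaced by one of smaller order. The proofs also give the size of the likelihood ratio when no feature is relevant.

**Corollary 1.** *Let $r=0$, and let $T_n$ be twice the log-likelihood ratio of the joint model against the constant model. In probability, $T_n/\log\log n\to p$ for normal features, and $T_n/\log n\to p-1$ for design (1).*

For these designs, a test of $T_n$ against any fixed $\chi^2$ quantile has level tending to one.

## 6 Conclusions

Under (A) and (B), the sample size that the joint method needs to find the direction of a weak signal can be improved by at most a logarithmic factor. Design (1) attains this order. For normal features the exact threshold is $\lambda_n=p\log\log n$. Any frozen label frequency above $\mu$, including the naive choice, removes the loss.

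The results concern the global maximum with a fitted intercept and fixed $p$. They do not contradict the experiments in [1], where the signal is fixed. Local optimisers and growing dimension remain to be studied.

## 7 Proofs

Constants $C$ do not depend on $n$ or on the fit. "Whp" means with probability tending to one. We write $\|h\|^2=Eh(X)^2$ and $|h|_n^2=\sum_ih(X_i)^2$. For a fit we put $g(x)=1-\sigma(a+b^Tx)$, so that $f=\gamma(1-g)$. Note that

$$|f^*(x)-\mu|\le r|v^Tx|,\qquad Ef^*-\mu=O(r^2),\qquad \max_i|f^*(X_i)-\mu|=o_P(1).$$

### 7.1 Cited Results

**(T1)** The fits form a VC-subgraph class, since their subgraphs are defined by one formula in polynomials and the exponential function [15]. So do exponentials of affine functions. The property survives adding, or multiplying by, a fixed function. A VC-subgraph class with envelope $F$ has $L^2(Q)$ covering numbers at most $C(1+\|F\|_Q/\delta)^V$ for every probability measure $Q$. Its centred sums over $n$ observations have expected supremum at most $C\sqrt n\|F\|$. Here $C$ and $V$ depend only on the VC index [16, Lemma 2.6.18, Theorems 2.6.7 and 2.14.1].

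**(T2)** For a class of functions bounded by 1,

$$P\{\exists h:\ \sqrt n\|h\|>2|h|_n+y\}\le3\,E\mathcal N\,e^{-y^2/288},$$

where $\mathcal N$ is the Euclidean covering number at radius $y/12$ of the class evaluated at $2n$ observations [17, Theorem 11.2].

**(T3)** A sum of independent centred vectors $U_i\in\mathbb R^m$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $C\kappa(1+|\log\kappa|)$, where $\kappa=m\delta^{-3}\sum E|U_i|^3$ (Yurinskii; see [18, Chap. 10]).

**(T4)** Let $G$ be the smooth centred Gaussian field on $\mathbb R^p$ with covariance $e^{-|b-b'|^2/2}$. Its supremum over a unit cube exceeds $y\ge1$ with probability at most $Cy^pe^{-y^2/2}$ [19, Sect. 4.1]. Its supremum $M$ over a bounded set satisfies $\sup_yP(|M-y|\le\epsilon)\le4\epsilon(EM+1)$ [20, Theorem 2.1].

**(T5)** If $Q$ is a trigonometric polynomial of degree at most $k$, $J$ is an arc, and $A\subset J$ has positive measure, then $\sup_J|Q|\le(C|J|/|A|)^{2k}\sup_A|Q|$ [21].

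### 7.2 General Lemmas and the Propositions

Call a deterministic set of fits an *$(N,R)$-family* if there are $N$ envelopes $F_j:\mathbb R^p\to[0,1]$ with $n\|F_j\|^2\le R^2$ such that every member satisfies $|f-\mu|\le F_j$ for some $j$.

**Lemma 1.** *Let $\mathcal F$ be an $(N,R)$-family, where $R\to\infty$, $R\ge\log N$ and $n\|f^*-\mu\|^2\le R^2$. Then*

$$\sup_{\mathcal F}L(f)-L(\mu)\le\log N+\frac n\nu\sup_{\mathcal F}E[(f-\mu)(f^*-\mu)]+O_P(\log R+\sqrt\lambda).\tag{2}$$

*Moreover, whp all $f\in\mathcal F$ satisfy*

$$L(f)-L(f^*)+\tfrac n8\|f-f^*\|^2\le C\log(NR).\tag{3}$$

*Proof.* We have $E\exp|F_j|_n^2\le e^{(e-1)R^2}$, and likewise for $f^*-\mu$. So whp all $|F_j|_n^2$ and $|f^*-\mu|_n^2$ are at most $3R^2$, and all $f^*(X_i)$ lie in $[\mu/2,(1+\mu)/2]$. Condition on features with these properties. By (T1), the covering numbers of $\mathcal F$ in $|\cdot|_n$ are at most $N(CR/\delta)^V$ for $\delta\le1$. Choose a net in $\mathcal F$ of mesh $R^{-6}$ and size at most $NR^C$.

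Put $\epsilon=R^{-4}$, and define $L_\epsilon\ge L$ by replacing $f$ and $1-f$ with $\max(f,\epsilon)$ and $\max(1-f,\epsilon)$. For each $f\in\mathcal F$ this affects at most $CR^2$ indices.

The conditional mean of the $i$th term of $L_\epsilon$, as a function of $t=f(X_i)$, has derivative at most $C|t-f^*(X_i)|/\epsilon$ in absolute value. By Cauchy–Schwarz, moving from $f$ to its nearest net point $f'$ changes the conditional mean of $L_\epsilon$ by at most $C/R$. By Hoeffding's inequality, the centred process is sub-Gaussian for the metric $C|\cdot|_n/\epsilon$. Dudley's bound [16, Corollary 2.2.8] shows that its largest increment over distance $R^{-6}$ has expectation at most $CR^{-2}\sqrt{\log(NR)}\to0$. Hence whp $L(f)\le L_\epsilon(f')+1$ for all $f\in\mathcal F$.

Let $\Delta=\nu^{-1}\sup_{\mathcal F}\sum_i(f-\mu)(f^*-\mu)(X_i)$. We use

$$\frac{f^*f}{\mu}+\frac{(1-f^*)(1-f)}{1-\mu}=1+\frac{(f-\mu)(f^*-\mu)}\nu,$$

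$$\sqrt{f^*f}+\sqrt{(1-f^*)(1-f)}\le1-\tfrac12(f-f^*)^2.$$

For each net point they give, conditionally on the features,

$$Ee^{L_\epsilon(f')-L(\mu)}\le e^{\Delta+C\epsilon R^2},\qquad Ee^{(L_\epsilon(f')-L(f^*))/2}\le e^{-|f'-f^*|_n^2/2+C\sqrt\epsilon R^2}.$$

By Markov's inequality and a union bound, whp every $f\in\mathcal F$ satisfies

$$L(f)-L(\mu)\le\log N+\Delta+C\log R,\qquad L(f)-L(f^*)+|f-f^*|_n^2\le C\log(NR).$$

By (T1) with envelope $|f^*-\mu|$, the sums in $\Delta$ are uniformly within $O_P(\sqrt\lambda)$ of their means. This proves (2).

Finally, apply (T2) to the functions $f-f^*$, with $y$ a large multiple of $\sqrt{\log(NR)}$. The exponential moment bound and (T1) give $E\mathcal N\le CNR^V$. So whp $n\|f-f^*\|^2\le8|f-f^*|_n^2+C\log(NR)$ throughout $\mathcal F$, which proves (3). ∎

The set of all fits is a $(1,\sqrt n)$-family, and $L(\hat f)\ge L(f^*)-\delta_n$. Therefore

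$$n\|\hat f-f^*\|^2\le C\log n\quad\text{whp}.\tag{4}$$

Let $\mathcal F(\rho)$ denote the set of fits with $\|f-\mu\|\le\rho$.

**Lemma 2.** *For sufficiently small $\rho$ and $f\in\mathcal F(\rho)$:*

1. *If $|b|\le1$, then $\gamma\sigma'(a)|b|\le C\rho$ and $|f(x)-\mu|\le C\rho e^{2|x|}$.*
2. *If $|b|\ge1$, then $|\gamma-\mu|\le C\rho$ and $\|g\|\le C\rho$.*

*Proof.* By (A) and compactness of the sphere, there is $\eta>0$ with $P\{|u^T(X-X')|\ge\eta\}\ge0.9$ for all unit $u$. Chebyshev's inequality then gives points $x_1,x_2$ with $|x_j|\le C$, $|f(x_j)-\mu|\le3\rho$ and $|b^T(x_1-x_2)|\ge\eta|b|$.

For part 1, use $e^{-|t|}\le\sigma'(a+t)/\sigma'(a)\le e^{|t|}$. The lower bound, applied to $f(x_1)-f(x_2)$, gives the first claim. The upper bound, applied to $f(x)-f(x_1)$, gives the second.

For part 2, note that $\gamma\ge f(x_1)\ge\mu-3\rho$ and $(\gamma-f(x))/f(x)=e^{-a-b^Tx}$. If $\gamma-\mu=K\rho$ with $K>3$, comparing $x_1$ with $x_2$ gives

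$$e^\eta\le\frac{K+3}{K-3}\cdot\frac{\mu+3\rho}{\mu-3\rho}.$$

Hence $K\le C$. The bound on $g=(\gamma-f)/\gamma$ follows. ∎

**Lemma 3.** *If $r_n>0$ and fits $f_n$ satisfy $\|f_n-f^*\|=o(r_n)$, then their slopes satisfy $b_n/|b_n|\to v$.*

*Proof.* We have $(f_n-\mu)/r_n\to c\sigma'(\alpha)v^Tx$ in $L^2$, so eventually $b_n\ne0$. Consider any subsequence along which this convergence holds almost surely and $b_n/|b_n|\to u$. If $u^T(X-X')>0$, then eventually $f_n(X)>f_n(X')$, and so $v^T(X-X')\ge0$ almost surely. By (B), $u=v$. ∎

*Proof of Proposition 2.* Combine (4) with Lemma 3. ∎

*Proof of Proposition 1.* Define $a_0$ by $\gamma\sigma(a_0)=\mu$. The frozen maximiser has log-likelihood at least $L(\mu)-\delta_n=L(f^*)-o_P(n)$. By (3) it tends to $\mu$ in $L^2$. Since $\gamma>\mu$ is fixed, Lemma 2 gives $\theta=(a-a_0,b)\to0$ in probability.

The first three derivatives of each likelihood term in the linear predictor are bounded. So, uniformly on shrinking neighbourhoods of zero,

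$$L=L(\mu)+\theta^TU-\tfrac12nJ|\theta|^2(1+o_P(1)),$$

where $J=(\gamma\sigma'(a_0))^2/\nu$ and $U=\gamma\sigma'(a_0)\nu^{-1}\sum_i(S_i-\mu)(1,X_i)$. As $r\sqrt n\to\infty$, we have $U/(nJ)=\kappa r(0,v)+o_P(r)$ for a constant $\kappa>0$. Comparing the maximiser with $U/(nJ)$ shows that its slope is $\kappa rv+o_P(r)$.

For the last claim, the Kullback–Leibler divergence between the samples under $v$ and $-v$ is at most $C\lambda$. If this is bounded, no test separates them consistently. ∎

We shall also use the identity

$$L(f)-L(\mu)=\sum_i\log\big[1+(S_i-\mu)(f(X_i)-\mu)/\nu\big].\tag{5}$$

If $\lambda=O(\log n)$, then $nr^3\to0$ and $\sqrt n\,r^2\to0$. Expanding (5) to second order gives

$$L(f^*)-L(\mu)=\frac\lambda2+\sqrt\lambda\,\xi_n+o_P(1),\qquad \xi_n=\frac{\sum_i(S_i-f^*(X_i))v^TX_i}{\sqrt{n\nu}},\tag{6}$$

and $\xi_n$ is asymptotically standard normal.

### 7.3 Proof of Theorem 1

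Put

$$\Lambda=\log\log n,\qquad B=\sqrt{(\log n)/2},\qquad D=2B+1,$$

$$\mathcal A=\{b:\sqrt B\le|b|\le B-2\sqrt B\},\qquad e_b(x)=e^{-b^Tx-|b|^2}1\{|x|\le D\}.$$

Then $nP(|X|>D)\to0$. Split $\mathcal F(\rho)$ into three parts: $\mathcal F_1$ where $|b|\le\Lambda$, $\mathcal F_2$ where $b\in\mathcal A$, and the remainder $\mathcal F_3$.

**Lemma 4.** *Let $1\le\sqrt n\rho\le\log n$ and let $n$ be large. The sets $\mathcal F_1,\mathcal F_2,\mathcal F_3$ are $(N,C\sqrt n\rho)$-families with $N\le C\Lambda^p$, $CB^p$ and $CB^{p-1/2}$, respectively. On $\mathcal F_2$ we have $e^{-a}\le C\rho e^{-|b|^2}$. On $\mathcal F_3$ we have $E[g(X)|X|]\le C\rho e^{-\Lambda/5}$.*

*Proof.* Cap all envelopes at 1 and set them equal to 1 outside the ball $|x|\le D$. By Lemma 2, one envelope covers all fits with $|b|\le1$, and for the other fits it suffices to dominate $g$ on the ball. Write

$$g=\sigma(s(z-t)),\qquad s=|b|,\quad u=-b/s,\quad z=u^Tx,\quad t=a/s.$$

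Since $\Phi(-t)\le4\|g\|^2\le C\rho^2$, we have $t\ge2B-1$.

*Case $t\ge2s$.* Here

$$4\|g\|^2\ge e^{2s^2-2st}\Phi(t-2s)\ge\tfrac12e^{2s^2-2st}.$$

Thus $e^{-a}\le C\rho e^{-s^2}$, and $g\le C\rho e_b$ on the ball. There $sz-s^2$ decreases in $s$ for $s\ge B+1$, so longer vectors $b$ may be shortened to length $B+1$ in this bound. If $|b-b_0|\le1$, then

$$e_b(x)\le e_{b_0}(x)e^{|x+2b_0|},\tag{7}$$

and the right side has squared norm at most $Ee^{2|X|}$. Unit nets of the three ranges of $b$ give the stated counts.

*Case $t<2s$.* Now $s>B-1/2$, so the fit belongs to $\mathcal F_3$. If $t>2D$, then $g\le e^{-D^2}\le\rho$ on the ball. Otherwise, let $j$ be the largest of $1,2,4,\dots$ not exceeding $1+\min(2s-t,D)$. Then

$$4\|g\|^2\ge\Phi(-t)+\varphi(t)\int_0^\infty e^{-(2s-t)y-y^2/2}dy\ge\frac{\varphi(t)}{Cj}.$$

The last step uses the integral if $2s-t\le D$, and the first term otherwise. Hence $t\ge t_j$, where $t_j>0$ solves $\varphi(t_j)=C'j\rho^2$ for a suitable constant $C'$. Note that $t_j=2B+o(1)$. Since $2s\ge t_j+j-1$,

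$$g\le H_j(z):=\min\{1,e^{(t_j+j-1)(z-t_j)/2}\},\qquad \|H_j\|^2\le\varphi(t_j)\Big(\frac1{t_j}+\frac Cj\Big)\le C\rho^2.$$

Take a $1/D$-net of the unit sphere, let $u_0$ be the point nearest to $u$, and write $x=z_0u_0+w$ with $w\perp u_0$. On the ball, $z\le z_0+y$, where $y=(1+|w|)/D\le2$. Also $\varphi(z_0)\le Ce^{|w|}\varphi(z_0+y)$ there. Integrating first over $z_0$ shows that $H_j(z_0+y)$, restricted to the ball, has norm at most $C\rho$. This case needs at most $CD^{p-1}\log D$ envelopes.

For the last claim, let $s\ge\Lambda$ and $y=\sqrt\Lambda$, so that $y+1\le t$. Viewing $g$ as a function of $z$, for $z\le y$ we have

$$g(z)\le2e^{-s}g(y+1)\le2e^{-\Lambda}\|g\|\,\Phi(-y-1)^{-1/2}\le C\rho e^{-\Lambda/2}.$$

By Cauchy–Schwarz, the region $z>y$ contributes at most $C\rho(\Lambda e^{-\Lambda/2})^{1/2}$. ∎

**Step 1: localisation.** When $\tau=\infty$ the theorem asserts only direction consistency, so in that case we may argue along subsequences. By Proposition 2 we may assume $\lambda=O(\log n)$. Then (4) puts $\hat f$ in $\mathcal F(n^{-1/2}\log n)$ whp. Lemma 4 and (3) improve this to $n\|\hat f-f^*\|^2\le C\Lambda$ whp. If $\lambda/\Lambda\to\infty$, Lemma 3 finishes the proof.

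It remains to treat $\lambda=O(\Lambda)$, which always holds when $\tau<\infty$. From now on $\rho=\Lambda/\sqrt n$ and $R=C\Lambda$, and whp $\hat f\in\mathcal F(\rho)$.

**Step 2: the families $\mathcal F_1$ and $\mathcal F_3$.** By (3), whp

$$L(f)-L(f^*)+\tfrac n8\|f-f^*\|^2\le C\log\Lambda\qquad\text{for all }f\in\mathcal F_1.\tag{8}$$

On $\mathcal F_3$, write $f-\mu=(\gamma-\mu)-\gamma g$. Lemmas 2 and 4 give

$$n\,|E[(f-\mu)(f^*-\mu)]|\le Cn\rho r^2+Cn\rho re^{-\Lambda/5}\to0.$$

Since $2\log B=\Lambda-\log2$, inequality (2) yields

$$2\big(\sup_{\mathcal F_3}L-L(\mu)\big)\le(p-\tfrac12)\Lambda+o_P(\Lambda).\tag{9}$$

**Step 3: the likelihood on $\mathcal F_2$.** Call a quantity *negligible* if it is $O_P(e^{-\kappa B})$ for some $\kappa>0$, uniformly in the parameters considered. Multiplication by a power of $B$ preserves negligibility.

Let $\bar e=\sup_{b\in\mathcal A}e_b$. By (7), $\|\bar e\|^2\le CB^p$. As $\sqrt n=e^{B^2}$, for $b\in\mathcal A$ we also have

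$$e_b/\sqrt n\le e^{|b|-(B-|b|)^2}\le e^{-3B}.\tag{10}$$

The following three quantities are negligible on $\mathcal A$:

$$\frac1n\sum_i(S_i-\mu)e_b(X_i)^2,\qquad\frac1n\sum_ie_b(X_i)^2-1,\qquad\frac1n\sum_ie_b(X_i).\tag{11}$$

Indeed, their means are bounded in absolute value by $rD$, by $P(|X-2b|>D)\le P(|X|>4\sqrt B)$, and by $e^{-B/2}$, respectively. By (T1) and (10), their centred suprema have expectation at most $CB^{p/2}e^{-3B}$.

Parametrise fits with $b\in\mathcal A$ by

$$\gamma=\mu+y\sqrt{\nu/n},\qquad e^{-a}=\frac w\mu\sqrt{\nu/n}\;e^{-|b|^2},\qquad |y|\le C\Lambda,\quad0<w\le C\Lambda.$$

By Lemmas 2 and 4, this range contains $\mathcal F_2$. Whp all observations lie in the ball. There $h=e^{-a-b^Tx}=(w/\mu)\sqrt{\nu/n}\,e_b$ is negligible, and

$$f-\mu=\sqrt{\nu/n}\,(y-we_b)+\mu h^2+O(h^3+|y|h/\sqrt n).$$

Insert this in (5) and expand the logarithm to second order. By (10) and (11), the cubic remainder and the contributions of the last two terms are negligible. In the quadratic term, use $(S-\mu)^2=\nu+(1-2\mu)(S-\mu)$ and (11). Up to a negligible error we obtain

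$$L(f)-L(\mu)=y\zeta_n-\frac{y^2}2+wG_n(b)-\frac{w^2}2,\tag{12}$$

where

$$\zeta_n=\frac{\sum_i(S_i-\mu)}{\sqrt{n\nu}}=O_P(1),\qquad G_n(b)=\frac{\sum_i(\mu-S_i)e_b(X_i)}{\sqrt{n\nu}}.$$

**Step 4: Gaussian approximation.** We construct a copy of the field $G$ of (T4), and an independent $\xi\sim N(0,1)$, such that

$$\sup_{\mathcal A}|G_n-G|+|\xi_n-\xi|=O_P(1/B).\tag{13}$$

We have $|EG_n(b)|\le C\sqrt n\,rDe^{-B/2}$, which is negligible. Since $\nabla_be_b=-(x+2b)e_b$, the mean of $\nabla G_n$ is negligible too, and (T1) gives $\sup_{\mathcal A}|\nabla G_n|=O_P(B^{p/2+1})$. The same bound holds for $G$ on any ball of radius $O(B)$, by stationarity. It therefore suffices to couple on a $B^{-p-3}$-net of $\mathcal A$, which has $m\le B^C$ points.

Restrict the summands of $\xi_n$ to $|X_i|\le D$, which whp changes nothing. Consider the vector formed by $\xi_n$ and the centred values of $G_n$ on the net. By (10), its summands satisfy $\sum E|U_i|^3\le Cm^{3/2}e^{-3B}$. So (T3) applies with $\delta=1/B$.

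To identify the covariance, note that

$$E\big[e^{-b^TX-|b|^2}e^{-b'^TX-|b'|^2}\big]=e^{-|b-b'|^2/2}.$$

Truncation to the ball changes this by a negligible amount, as in (11). On the ball, $E[(S-\mu)^2\mid X]=\nu+O(rD)$. The variance of $\xi_n$ is 1 up to a negligible error, and its covariance with $G_n(b)$ is $O(De^{-B/2})$. So the covariance matrix $\Gamma$ differs negligibly from the matrix $\Gamma'$ of $(\xi,G)$ on the net. The inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{op}\le\|\Gamma-\Gamma'\|_{op}^{1/2}$ couples the two Gaussian vectors at negligible distance. Extending the second vector to the whole field proves (13).

Let $M=\sup_{\mathcal A}G$. Then

$$M=\sqrt{p\Lambda}+o_P(1).\tag{14}$$

The upper bound follows from (T4) and a union bound over $CB^p$ unit cubes. For the lower bound, take $(B/\Lambda)^p/C$ points of $\mathcal A$ at mutual distance at least $\Lambda$. Their correlations are at most $e^{-\Lambda^2/2}$. Slepian's comparison with equicorrelated variables shows that their maximum is at least $\sqrt{2p\log B}-o_P(1)$.

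**Step 5: which family wins.** Maximise (12) over $y$, $w$ and $b$. By (13) and (14), twice the maximum equals $M^2+O_P(1)$. By (9), whp $\hat f\notin\mathcal F_3$.

By (6), $2(L(f^*)-L(\mu))=(\sqrt\lambda+\xi)^2+O_P(1)$. By (8), fits in $\mathcal F_1$ exceed this value by at most $C\log\Lambda$. Now

$$(\sqrt\lambda+\xi)^2-M^2=(\sqrt\lambda+\xi-M)(\sqrt\lambda+\xi+M),$$

and the second factor exceeds $\sqrt\Lambda$ whp. Put $E_n=\{\hat f\in\mathcal F_1\}$. Up to events of vanishing probability,

$$E_n=\{\xi>-\tau\},\qquad E_n^c=\{\hat f\in\mathcal F_2\}.$$

Hence $P(E_n)\to\Phi(\tau)$. If $\tau>-\infty$, then $\lambda\ge\Lambda$ eventually, so (8) and Lemma 3 give assertion 1. If $\tau=-\infty$, that assertion is trivial. The claims about $\hat c$ and the fitted posterior follow from part 2 of Lemma 2.

**Step 6: the location of the slope.** By (12)–(14), there is a deterministic $\epsilon_n=o(\Lambda^{-1/2})$ such that $G(\hat b)\ge M-\epsilon_n$ on $E_n^c$, apart from an event of vanishing probability.

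Fix a small open cube $Q_1$. Choose translates $Q_2,\dots,Q_J$ whose closures lie in $\{0<|x|<1\}$, with all $J$ closures disjoint. Let $M_j=\sup_{BQ_j}G$. For large $n$, $BQ_j\subset\mathcal A$ when $j\ge2$. So, by the independence of $\xi$ and $G$,

$$P\{E_n^c,\ \hat b/B\in Q_1\}\le\Phi(-\tau)\,P\{M_1\ge\max_{j\ge2}M_j-\epsilon_n\}+o(1).$$

Covariances between different cubes $BQ_j$ are at most $e^{-\kappa B^2}$ for some $\kappa>0$. The discretisation and Gaussian coupling of Step 4 therefore put $(M_j)$ within $O_P(1/B)$ of independent, identically distributed copies of $M_1$. Since $EM_1=O(\sqrt\Lambda)$, (T4) shows that two such copies differ by $o(\Lambda^{-1/2})$ only with vanishing probability. By symmetry, the right side is at most $\Phi(-\tau)/J+o(1)$.

Let $\omega$ be the volume of the unit ball. As the side of $Q_1$ tends to zero, we can take $J\ge(1-o(1))\,\omega/\mathrm{vol}(Q_1)$, uniformly in the position of $Q_1$. So every weak limit point of the measures $P\{E_n^c,\ \hat b/B\in\cdot\}$ is dominated by $\Phi(-\tau)/\omega$ times Lebesgue measure. It is supported on the unit ball and has mass $\Phi(-\tau)$, so it equals $\Phi(-\tau)$ times the uniform law. ∎

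### 7.4 Proof of Theorem 2

Write $\ell=\log n$ and keep $D=\sqrt{2\ell}+1$. By Proposition 2 and a subsequence argument, we may assume $\lambda=O(\ell)$. By (4), whp $\hat f\in\mathcal F(\rho)$ with $\rho=\ell/\sqrt n$.

Write $b=(b_1,b')$, $s=\max(1,|b_1|)$ and $K=e^{\sqrt\ell}$. Call a fit in $\mathcal F(\rho)$ *wild* if $|b'|>Ks$, and *tame* otherwise. The angle between a wild slope and $v$ is within $1/K$ of $\pi/2$.

**Step 1: a lower bound on the likelihood.** This is the longest-run argument of Erdős and Rényi [22]. The labels are independent of the angles $\Theta_i$. After sorting by angle they are therefore independent Bernoulli variables with mean $\mu+O(r^2)$.

Fix $\eta\in(0,1)$ and put $m=\lfloor(1-\eta)\ell/\log(1/(1-\mu))\rfloor$. A block of $m$ consecutive examples is entirely unlabelled with probability at least $n^{\eta-1}/2$. So whp there are $k$ disjoint such blocks. Enclose them in disjoint arcs that contain no other observation, with distinct endpoints $\theta_1,\dots,\theta_{2k}$.

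The product $\prod_j\sin((\theta-\theta_j)/2)$ is a trigonometric polynomial of degree $k$ that changes sign exactly at these endpoints. Take $\gamma=\mu$, and take as linear predictor a multiple of this product that is negative on the arcs. As the multiple grows, the fitted values tend to 0 on the blocks and to $\mu$ elsewhere. The gain over $L(\mu)$ tends to $km\log(1/(1-\mu))$. Since $\eta$ is arbitrary,

$$\sup L-L(\mu)\ge(k-o_P(1))\,\ell.\tag{15}$$

**Step 2: envelopes.** We claim that $\mathcal F(\rho)$ is an $(n^k\ell^C,C\ell)$-family, and that the tame fits form a $(K^C,C\ell)$-family.

Set the envelopes equal to 1 where $|z|>D$. By Lemma 2, one envelope covers $|b|\le1$. For the other fits it suffices to dominate $g$, and $\|g\|\le\rho_1:=C\rho$. Write

$$g=\sigma(sh),\qquad h(z,\theta)=\chi z+Q(\theta).$$

Here $Q$ is a trigonometric polynomial of degree at most $k$ and $|\chi|\le1$, with $|\chi|=1$ if $s>1$. Give the circle total length one. For $|z|\le D$ we have $g\le1/n$ wherever $Q\le-2\ell$. Also $|\{Q\ge0\}|\le8\rho_1^2$, because $g\ge1/2$ on that set whenever $\chi z\ge0$.

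The set $\{Q>-2\ell\}$ is a union of at most $k$ arcs $I$. Using pairs of adjacent dyadic arcs, enclose each $I$ in an arc $J$ with $|J|\le4\max(|I|,1/n)$, taken from a fixed collection of $O(n)$ arcs. Call $J$ *short* if $|I|\le16\rho_1^2$, and *long* otherwise. There are $O(n^k)$ choices of the arcs and their types. Fix one choice.

On the short arcs use the envelope 1, which costs $C\rho^2$ in squared norm. On a long arc, $|Q|\le2\ell$ on a subset of measure at least $|J|/8$, so (T5) gives $|Q|\le C\ell$ throughout $J$. Let $W$ be the union of the long arcs. In the supremum norm on $[-D,D]\times W$, the functions $h$ lie in a ball of radius $C\ell$ in a space of dimension at most $2k+2$. There are two cases.

- If $s\le\ell^2$, split the functions $sh$ into $\ell^C$ groups of diameter at most 1. For any fixed member $g_0$ of a group, all members satisfy $g\le e\,g_0$ on $[-D,D]\times W$.
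- If $s>\ell^2$, split the functions $h$ into $\ell^C$ groups of diameter at most $1/\ell$. For any fixed member $h_0$, all members satisfy $g\le1/n+1\{h_0\ge-2/\ell\}$ on that set. A shift by $2/\ell$ changes $\varphi$ by a bounded factor on $[-D,D]$, so
$$P\{h_0\ge-2/\ell,\ |Z|\le D\}\le CP\{h_0\ge0\}\le C\rho^2.$$

In both cases the envelope has norm at most $C\rho$. This proves the first claim.

For a tame fit, $Q$ differs from its constant term by at most $CK$, and it cannot be nonnegative everywhere. So either $Q\le-2\ell$ everywhere, or $|Q|\le CK$ everywhere. In the second case the same grouping, with $W$ the whole circle, uses $K^C$ envelopes. This proves the second claim.

**Step 3: comparison.** By (3), whp all tame fits satisfy

$$L(f)-L(f^*)+\tfrac n8\|f-f^*\|^2\le C\sqrt\ell.\tag{16}$$

For a wild fit, $\sup|Q|\ge|b'|/s>K$. By (T5) on the whole circle,

$$|\{Q>-2\ell\}|\le\eta_n:=C(\ell/K)^{1/(2k)}+8\rho_1^2,$$

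which decays faster than any power of $1/\ell$. By Cauchy–Schwarz,

$$E[g|Z|]\le\rho_1\sqrt{\eta_n}+\rho_1\big(E[Z^2;|Z|>D]\big)^{1/2}+1/n.$$

Hence $n|E[(f-\mu)(f^*-\mu)]|\le Cn\rho r^2+nrE[g|Z|]\to0$ uniformly over wild fits. Now (2) gives

$$\sup_{\rm wild}L-L(\mu)\le(k+o_P(1))\,\ell.\tag{17}$$

By (6), $L(f^*)-L(\mu)=\lambda/2+o_P(\ell)$. If $\limsup\lambda/\ell<2k$, then (15) and (16) show that $\hat f$ is wild whp, so its angle with $v$ tends to $\pi/2$. If $\liminf\lambda/\ell>2k$, then (17) shows that $\hat f$ is tame whp. In that case (16) gives $n\|\hat f-f^*\|^2\le C\sqrt\ell=o(\lambda)$, and Lemma 3 applies. Since $2k=p-1$, the theorem follows. ∎

*Proof of Corollary 1.* When $r=0$, the best constant fit has log-likelihood $L(\mu)+O_P(1)$. For normal features combine (8), (9) and (12)–(14). For design (1) combine (15)–(17). ∎
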